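# Greedy Policies with Random Clocks: Improved Regret Bounds for Real-Time Planning and Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-Time Dynamic Programming (RTDP) stores one value per state and time-step, and its regret is $O(SH^2)$. The same term appears in the regret of model-based Reinforcement Learning (RL) with greedy policies. We ask whether this cost is necessary when the dynamics do not depend on time. We show that it is for RTDP, but not for 1-step planning. A greedy planner that replaces the time index with a hierarchy of deliberately noisy clocks has regret $O(\min\{H\sqrt{SK},\,SH^{3/2}\})$ over $K$ episodes. It still performs one backup per step, at the current state. For an unknown model, the same construction achieves regret $\tilde O(\sqrt{HSAT}+\mathcal N SAH)$, where $\mathcal N\le S$ bounds the number of successors of a state-action pair. Greedy policies therefore reach the minimax rate after a number of episodes with no polynomial dependence on the horizon.

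## 1 Introduction

A model-based agent need not solve its model before each episode. Efroni et al. (2019) showed that it may instead act *greedily*: back up the value of the current state, take the maximizing action, and move on. Their analysis starts from RTDP (Barto et al., 1995), which does this with a known model. RTDP has $SH$ values, each of which can fall by at most $H$, and its regret is paid for by these decrements. The resulting $SH^2$ term does not grow with the number of episodes, so it is eventually negligible next to the cost of learning.

For long horizons this can take many episodes. With time-independent dynamics, the minimax regret of learning is $\sqrt{HSAT}=H\sqrt{SAK}$, and full planning reaches this rate after a number of episodes that barely depends on $H$ (Zhang et al., 2021). In contrast, we show that RTDP can lose a constant fraction of the reward in $\Omega(SH)$ episodes. An agent that knows the model and plans greedily can thus do much worse than one that must learn the model and plans fully. This leads us to ask: *When the dynamics do not depend on time, must a greedy planner pay separately for every time-step?*

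The answer is no, and the remedy is to keep track of time less accurately. Consider a counter that drops by $b$ with probability $1/b$ at each step. It has only $H/b$ positive readings, yet it measures the length of an episode to within about $\sqrt{Hb}$. Our planner uses a hierarchy of such clocks. It backs up a value only when that value is already known to roughly the accuracy of the next coarser clock. Otherwise, it moves to the coarser clock. Fine clocks then have many values with little room to fall, and coarse clocks have few values.

We make three contributions. First, we show that the $SH^2$ bound is tight for RTDP, even with backward updates. Second, we introduce Random-Clock RTDP (RC-RTDP), which lowers the regret by a factor of $\sqrt H$. At a fixed relative accuracy, it lowers the number of suboptimal episodes by a factor of $H$. Third, we extend it to a learning algorithm, RC-GP, which matches the full-planning bounds of Zhang et al. (2021) and Lee and Oh (2025) up to logarithmic factors when rewards lie in $[0,1]$. Table 1 summarizes the results.

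| Model | Algorithm | Regret | Time | Space |
|---|---|---|---|---|
| Known | RTDP (Efroni et al., 2019) | $SH^2$ | $\mathcal NAH$ | $SH$ |
| Known | **RC-RTDP** | $\min\{H\sqrt{SK},SH^{3/2}\}$ | $\mathcal NAH$ | $\min\{SH,S+K\}$ |
| Unknown | Full planning (Zhang et al., 2021; Lee and Oh, 2025) | $\sqrt{HSAT}+S^2AH$ | $\mathcal NSAH$ | $SH+\mathcal NSA$ |
| Unknown | EULER-GP (Efroni et al., 2019) | $\sqrt{HSAT}+S^2AH^2+S^{3/2}AH^{5/2}$ | $\mathcal NAH$ | $SH+\mathcal NSA$ |
| Unknown | **RC-GP** | $\sqrt{HSAT}+\mathcal NSAH$ | $\mathcal NAH$ | $\min\{SH,K/A\}+\mathcal NSA$ |

*Table 1: Bounds up to constants and logarithmic factors, with our algorithms in bold. Time is the worst case per episode. A known model is not counted in the space.*

## 2 Notations and Definitions

The Markov Decision Process (MDP) has $S$ states, $A$ actions and horizon $H$. Rewards lie in $[0,1]$ with means $r(s,a)$, and transitions follow $p(\cdot\mid s,a)$. Neither depends on time. Each $p(\cdot\mid s,a)$ is supported on at most $\mathcal N$ states.

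We index values by the number of steps *remaining*. Thus $V_0^*=0$ and, for every $h\ge1$,
$$V_h^*(s)=\max_a\{r(s,a)+p(\cdot\mid s,a)^TV^*_{h-1}\}.$$
By induction,
$$0\le V^*_{h+1}-V^*_h\le1. \tag{1}$$

Episode $k$ starts at an arbitrary state $s_1^k$. The $\sigma$-field $\mathcal F_{k-1}$ contains this state and everything that preceded it. The policy $\pi_k$ may be randomized and history-dependent, and $V^{\pi_k}$ is its expected return given $\mathcal F_{k-1}$. We set
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_H^*(s_1^k)-V^{\pi_k}\big),\qquad T=KH.$$
We write $N_\epsilon$ for the number of episodes with $V_H^*(s_1^k)-V^{\pi_k}>\epsilon$. The letter $C$ denotes universal constants, and $\tilde O$ hides polylogarithmic factors in $S,A,T,1/\delta$.

A planner is *local* if it reads $r(s,\cdot)$ and $p(\cdot\mid s,\cdot)$ only for states $s$ that it has visited. We use the following result on Decreasing Bounded Processes, restated in terms of their decrements.

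**Theorem 1** (Efroni et al., 2019, Theorem 3). *Let $\zeta_k\ge0$ be $\mathcal F_k$-measurable, with $\sum_k\zeta_k\le B$ almost surely for a constant $B>0$. With probability at least $1-\delta$, $\sum_k\mathbb E[\zeta_k\mid\mathcal F_{k-1}]\le9B\ln(3/\delta)$.*

## 3 Real-Time Dynamic Programming with Random Clocks

RTDP starts from $\bar V_h(s)=h$. At state $s$ with $h$ steps remaining, it sets $\bar V_h(s)$ to $\max_a\{r(s,a)+p(\cdot\mid s,a)^T\bar V_{h-1}\}$ and takes a maximizing action. A common variant performs the same backups in reverse order after the episode. Neither improves on $SH^2$ (see proof in Appendix B).

**Proposition 2** (Lower Bounds). *Let $D\ge1$ be an integer, $S=3\cdot2^D-1$ and $H\ge2D$. There is a family of deterministic MDPs with $S$ states, two actions and a fixed initial state, such that for every $K$:*

1. *On every member, RTDP with forward or backward updates and any deterministic tie-breaking has $\mathrm{Regret}(K)\ge\frac H4\min\{K-H,\,SH/20\}$.*
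2. *Every local planner has $\mathbb E[\mathrm{Regret}(K)]\ge\frac H8\min\{K,\,S/6\}$ on some member.*

At $K=SH$, the first bound exceeds the minimax *learning* rate by a factor of order $\sqrt H$.

We now define the clocks. Fix a base period $b\in\{1,\dots,H\}$, and let $J$ be the largest integer with $4^Jb\le H$. For *levels* $j=0,\dots,J$, set
$$b_j=4^jb,\qquad e_j=\sqrt{Hb_j}=2^je_0,\qquad\theta_j=60\cdot3^je_0 .$$
These are the period, the accuracy and the threshold of level $j$. Also set $\sigma=\sqrt{H(b-1)}$, which vanishes when $b=1$.

A *node* $z=(s,j,x)$ consists of a state, a level and a *reading* $x\in\{0,b_j,2b_j,\dots\}\cap[0,H]$. It is *terminal* if $x=0$. For $j<J$, its *parent* is $z^+=(s,\,j+1,\,b_{j+1}\lfloor x/b_{j+1}\rfloor)$. For a function $F$ on nodes and a nonterminal $z$, let
$$P_aF(z)=\sum_{s'}p(s'\mid s,a)\Big[\big(1-\tfrac1{b_j}\big)F(s',j,x)+\tfrac1{b_j}F(s',j,x-b_j)\Big].$$
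Each level is thus an MDP that stops when its clock reaches zero. Its optimal value $W$ vanishes at terminal nodes and elsewhere satisfies $W(z)=\max_a\{r(s,a)+P_aW(z)\}$. We write $\Delta(z,a)=W(z)-r(s,a)-P_aW(z)\ge0$. All levels approximate the same problem (see proof in Appendix A).

**Lemma 3.** *For every node $z=(s,j,x)$, we have $0\le W(z)\le x$ and $|W(z)-V_x^*(s)|\le\frac12\sqrt{H(b_j-1)}$. If $j<J$, then $|W(z)-W(z^+)|\le\frac32e_{j+1}$.*

The planner stores an optimistic value $u(z)$ and an error bound $g(z)$ at each node. It reads them through the hierarchy:
$$U(z)=\min\{u(z),\,U(z^+)+2e_{j+1}\},\qquad G(z)=\min\{g(z),\,G(z^+)+4e_{j+1}\}, \tag{2}$$
with $U=u$ and $G=g$ at level $J$. A read takes $O(1+\log H)$ time.

> **Algorithm 1: RC-RTDP with base period $b$**
>
> Initialize $u(s,j,x)=g(s,j,x)=x$.
>
> In episode $k$, set $z=(s_1^k,\,0,\,b\lfloor H/b\rfloor)$. For $t=1,\dots,H$, as long as $z=(s,j,x)$ is nonterminal:
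>
> 1. **Climb.** While $G(z)>\theta_j$, replace $z$ by $z^+$.
> 2. **Choose** $a\in\arg\max_{a'}\{r(s,a')+P_{a'}U(z)\}$.
> 3. **Back up.** Set $u(z)\leftarrow\min\{u(z),\,r(s,a)+P_aU(z)\}$ and $g(z)\leftarrow\min\{g(z),\,P_aG(z)\}$.
> 4. **Act.** Take $a$, observe $s'$, draw an independent $\xi\sim\mathrm{Bernoulli}(1/b_j)$, and set $z\leftarrow(s',j,x-b_j\xi)$.
>
> If the clock reaches zero early, finish the episode with arbitrary actions.

Climbing stops by level $J$, since $G\le H<\theta_J$. It never enters a terminal node, since a node with a terminal parent has $G(z)\le4e_{j+1}<\theta_j$.

We call the part of an episode spent in the loop a *run*, and denote its length by $\tau\le H$. Let $z_t$ be the node backed up at step $t$ and $a_t$ the action taken. Let $U_t,G_t$ be the tables before this backup, and $U_{t+1},G_{t+1}$ the tables after it. The size of the update is
$$d_t=\max\{U_t(z_t)-U_{t+1}(z_t),\ G_t(z_t)-G_{t+1}(z_t)\}.$$
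The next two lemmas bound the total update and show that the updates pay for the regret (see proofs in Appendix B).

**Lemma 4.** *The tables $U$ and $G$ never increase, and $W\le U\le W+G$ at all times. The sum of $d_t$ over all steps of all episodes is at most $720\,SH^{3/2}/\sqrt b$.*

**Lemma 5** (Value Update with a Known Model). *In every episode,*
$$V_H^*(s_1^k)-V^{\pi_k}\le28\,\mathbb E\Big[\sum_{t\le\tau}d_t\ \Big|\ \mathcal F_{k-1}\Big]+14\sigma .$$

Only the error $\sigma$ of the finest clock appears in Lemma 5, although the agent may act on much coarser ones. Entering level $j$ costs $O(e_j)$ in accuracy, but it happens only when $G>\theta_{j-1}$. Such a large error bound forces updates later in the run, and these cover the cost. The thresholds grow by a factor of 3 because they must grow faster than the errors (factor 2) and more slowly than the number of nodes shrinks (factor 4).

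### 3.1 Regret and PAC Analysis

To obtain a bound for all $K$, we run Algorithm 1 in phases $i=0,\dots,I$, where $I=\lceil\log_4H\rceil$. Phase $i$ starts with fresh tables and uses $b=\lceil H/4^i\rceil$. It lasts $4^iS$ episodes if $i<I$. The last phase has $b=1$ and never ends.

**Theorem 6** (Regret Bounds for RC-RTDP). *Let $\Gamma(K)=\min\{H\sqrt{SK},\,SH^{3/2}\}$. RC-RTDP run in phases satisfies:*

1. *$\mathbb E[\mathrm{Regret}(K)]\le C\,\Gamma(K)$ for every $K$.*
2. *With probability at least $1-\delta$, $\mathrm{Regret}(K)\le C\,\Gamma(K)\ln(3H/\delta)$ for all $K$ simultaneously.*

*Proof sketch.* In phase $i$, the total update and the total clock error are both $O(2^iSH)$. We sum over phases using Lemma 5 and apply Theorem 1. The full proof, and those of the next two corollaries, are in Appendix B. ∎

Since $H\sqrt{SK}\le\sqrt{HSAT}$, the cost of greedy planning is now within a constant of the minimax learning rate for every $K$.

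**Corollary 7** (PAC Bounds). *Each of the following holds with probability at least $1-\delta$.*

1. *RC-RTDP run in phases has $N_\epsilon\le CSH^{3/2}\ln(3H/\delta)/\epsilon$ for all $\epsilon>0$.*
2. *Given $\epsilon\in(0,H]$, Algorithm 1 with $b=\lceil\epsilon^2/(784H)\rceil$ has*
$$N_\epsilon\le CS\min\{H^2/\epsilon^2,\ H^{3/2}/\epsilon\}\ln(3/\delta).$$

For $\epsilon=H/5$ and constant $\delta$, the second bound is $O(S)$. On the MDPs of Proposition 2, RTDP has $\Omega(SH)$ such episodes, and any local planner needs $\Omega(S)$ episodes just to find the reward.

The lower bound $\Omega(SH)$ for local planners is attained if we also allow simulated steps through visited states, as in Dyna (Sutton, 1991).

**Corollary 8** (Simulated Runs). *For every integer $m\ge1$, there is a local planner with at most $mH$ backups per episode and $\mathbb E[\mathrm{Regret}(K)]\le C(SH+SH^{3/2}/m)$. In particular, $\lceil\sqrt H\rceil$ backups per step, on average, give the optimal regret $O(SH)$.*

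## 4 Exploration in Model-based RL: Greedy Policies for Long Horizons

We now suppose that $r$ and $p$ are unknown and that $K$ is given. Set
$$\alpha=\min\{1,\sqrt{SA/K}\},\qquad b=\lceil\alpha^2H\rceil,\qquad\lambda=\frac{\alpha}{9H},\qquad\iota=\ln\frac{20S^2AHT}{\delta}.$$
Let $n(s,a)$ count the samples of $(s,a)$ collected during runs. Let $\hat r,\hat p$ be the empirical model, with an arbitrary reward in $[0,1]$ and an arbitrary single successor when $n=0$. Define $\hat P_a$ as $P_a$ with $\hat p$ in place of $p$. Following Lee and Oh (2025), we use a bonus inversely proportional to the count,
$$\beta(s,a)=\frac{2\iota}{\lambda\max\{n(s,a),1\}}.$$

> **Algorithm 2: Random Clocks with Greedy Policies (RC-GP)**
>
> Run Algorithm 1, updating $n,\hat r,\hat p$ after every step of a run, with two lines replaced:
>
> 2. **Choose** $a\in\arg\max_{a'}\bar Q(a')$, where $\bar Q(a')=\hat r(s,a')+\beta(s,a')+\hat P_{a'}U(z)$.
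> 3. **Back up.** Set $u(z)\leftarrow\min\{u(z),\bar Q(a)\}$ and $g(z)\leftarrow\min\{g(z),\,2\beta(s,a)+\hat P_aG(z)\}$.

The algorithm does not need to know $\mathcal N$. A step takes $\tilde O(\mathcal NA)$ time. There are at most $\frac43SH/b=O(\min\{SH,\,S+K/A\})$ nonterminal nodes.

We say that a *failure* occurs when the current estimates first violate one of the concentration inequalities of Appendix C.1. For the analysis, a run is cut off at that moment. Let $I_k$ indicate that the failure occurs in episode $k$. Lemma 5 extends as follows (see proof in Appendix C).

**Lemma 9** (Value Update with an Empirical Model). *Let $n_t$ and $\beta_t$ be the values of $\max\{n(s_t,a_t),1\}$ and $\beta(s_t,a_t)$ used at step $t$. If no failure occurred before episode $k$, then*
$$V_H^*(s_1^k)-V^{\pi_k}\le14\,\mathbb E\Big[\sum_{t\le\tau}\Big(4d_t+4\beta_t+\frac{12H\mathcal N\iota}{n_t}\Big)+2HI_k\ \Big|\ \mathcal F_{k-1}\Big]+28\alpha H.$$

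**Theorem 10** (Regret Bound of RC-GP). *With probability at least $1-\delta$, RC-GP satisfies*
$$\mathrm{Regret}(K)=\tilde O\big(\sqrt{HSAT}+\mathcal NSAH\big).$$

*Proof sketch.* The updates sum to $O(SH/\alpha)$, and the terms in $1/n_t$ sum to $\tilde O(SAH/\alpha+\mathcal NSAH)$. The choice of $\alpha$ balances these against $\alpha HK$. See Appendix C.3. ∎

The first term matches the minimax lower bound (Jaksch et al., 2010; Domingues et al., 2021a). It dominates once $K\ge\mathcal N^2SA$, whereas the bound for EULER-GP requires $K\ge S^2AH^2(S+H)$. When $\mathcal N=O(1)$, the regret of RC-GP is $\tilde O(\min\{\sqrt{HSAT},T\})$ for every $K$.

## 5 Related Work

**Real-Time Dynamic Programming:** The closest work is that of Efroni et al. (2019), from which we take the idea of charging regret to decreasing values. Earlier, Strehl et al. (2006) gave PAC bounds for modified RTDP in discounted MDPs. Efroni et al. (2020) reduce the regret to $O(SH(H-h)/h)$ with $h$-step lookahead, at a cost proportional to the number of states reachable within $h$ steps. Theorem 6 achieves with one step what their bound gives at $h=\sqrt H$. The RTDP analysis has also been extended to metric spaces (Domingues et al., 2021b) and cutting-plane methods (Leclère, 2026). We know of no earlier improvement of $SH^2$ for 1-step planning.

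**Regret bounds for long horizons:** Zhang et al. (2021) and Lee and Oh (2025) obtain $\tilde O(\sqrt{HSAT}+S^2AH)$ with full planning. For normalized returns, Zhou et al. (2026) also remove the logarithmic dependence on $H$, at the price of a polynomial lower-order term. These works assume only bounded returns or values, while we need bounded per-step rewards for (1). The $1/n$ bonus and the approximate optimism in Section 4 are due to Lee and Oh. Our coordinate-wise bound on the transition error follows Azar et al. (2017).

**Random horizons and multiple resolutions:** Replacing a deadline with a sum of memoryless stages is known as Erlangization or maturity randomization. It has been used in option pricing (Carr, 1998), ruin theory (Asmussen et al., 2002) and stochastic control (Bouchard et al., 2005). Lemma 3 is an elementary discrete version. Chow and Tsitsiklis (1991) pass from coarse to fine grids in offline dynamic programming. Error bounds are maintained in Bounded RTDP (McMahan et al., 2005) and EULER (Zanette and Brunskill, 2019). Changing behavior at an insufficiently known state goes back to Kearns and Singh (2002). What we add is the online hierarchy of clocks, and the proof that coarse clocks pay for their own errors.

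## 6 Conclusions and Future Work

In time-independent MDPs, the $SH^2$ regret of RTDP is not inherent to 1-step planning. Random clocks reduce it to $SH^{3/2}$ and keep it within the minimax learning rate at every sample size.

We have not determined the optimal regret with a single backup per step, which lies between $SH$ and $SH^{3/2}$. Our constants are also large: with $b=1$, the climbing rule is inactive unless $H>3600$. The results therefore concern rates, and we have not evaluated the algorithms empirically. Finally, it would be interesting to treat MDPs in which only the total reward of an episode is bounded.

## A Proofs on Random Clocks

We first prove Lemma 3, and then two lemmas that serve both algorithms.

**Proof of Lemma 3.** Let $\nu$ be the number of steps until a level-$j$ clock started at $x$ reaches zero. It is a sum of $x/b_j$ independent geometric variables of mean $b_j$. Hence $\mathbb E\nu=x$ and $\mathrm{Var}\,\nu=x(b_j-1)$. This gives $0\le W(z)\le x$, and
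$$\mathbb E(\nu-x)_+=\mathbb E(x-\nu)_+=\tfrac12\mathbb E|\nu-x|\le\tfrac12\sqrt{H(b_j-1)}.$$

Conditionally on the whole clock path, any policy is a policy for the original MDP with horizon $\nu$. By (1),
$$W(z)\le\mathbb EV^*_\nu(s)\le V_x^*(s)+\mathbb E(\nu-x)_+.$$
Conversely, a policy may ignore the clock, count its own steps, and follow an optimal $x$-step policy. This gives $W(z)\ge V_x^*(s)-\mathbb E(x-\nu)_+$.

The readings of $z$ and $z^+$ differ by at most $\frac34b_{j+1}\le\frac34e_{j+1}$, because $b_{j+1}\le H$. Using (1) again,
$$|W(z)-W(z^+)|\le\tfrac12e_j+\tfrac34e_{j+1}+\tfrac12e_{j+1}=\tfrac32e_{j+1}.\qquad∎$$

The next lemma uses the notation of Algorithm 2. Algorithm 1 is the case $\hat r=r$, $\hat p=p$, $\beta=0$.

**Lemma 11.** *Let $0\le\gamma\le\theta_0$, and let $W^-,W^+$ be fixed functions on nodes with*
$$0\le W^-\le W\le W^+\le W^-+\gamma,\qquad|W^\pm(z)-W^\pm(z^+)|\le2e_{j+1}. \tag{3}$$
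*Consider an initial sequence of backups. Suppose that each, performed at a node $z=(s,j,x)$, satisfies*
$$\hat r(s,a)+\hat P_aW^+(z)\le W^+(z)-\Delta(z,a)+\beta(s,a)\quad\text{for all }a, \tag{4}$$
$$\max_a\{\hat r(s,a)+\beta(s,a)+\hat P_aW^-(z)\}\ge W^-(z). \tag{5}$$
*Then, throughout this sequence:*

1. *$U$ and $G$ never increase, $0\le G(z)\le x$, $U(z)\le x$, and $W^-\le U\le W^++G$.*
2. *The sum of all $d_t$ is at most $720\,SH^{3/2}/\sqrt b$.*
3. *With $y_t=U_t-W^++\gamma$,*
$$y_t(z_t)+\Delta(z_t,a_t)\le\hat P_{a_t}y_{t+1}(z_t)+2d_t+2\beta_t,$$
$$G_t(z_t)\le\hat P_{a_t}G_{t+1}(z_t)+2d_t+2\beta_t.$$
4. *Both $F=y_t$ and $F=G_t$ satisfy $0\le F(z)\le x+\gamma$ and $F(z)\le F(z^+)+4e_{j+1}$.*

*Proof.* *Part 1.* Monotonicity, $G\ge0$ and the upper bounds by $x$ follow from the initialization and the update rule. For the rest, we show by induction over backups that every node satisfies
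$$u(z)\ge W^-(z),\qquad g(z)\ge U(z)-W^+(z). \tag{6}$$

First, (6) implies $W^-\le U\le W^++G$, by downward induction on the level. Indeed, if these bounds hold at $z^+$, then (2) and (3) give $U(z^+)+2e_{j+1}\ge W^-(z)$ and
$$U(z)-W^+(z)\le U(z^+)-W^+(z^+)+4e_{j+1}\le G(z^+)+4e_{j+1}.$$

Initially, (6) holds because $u=g=x\ge W$ and $W^+\ge0$. Consider a backup at $z$ with chosen action $a$. By (5) and $U\ge W^-$, we have $\bar Q(a)\ge W^-(z)$. By (4) and $U\le W^++G$,
$$\bar Q(a)\le W^+(z)+2\beta(s,a)+\hat P_aG(z).$$
The new $U(z)$ is at most both $\bar Q(a)$ and the old $U(z)$, so (6) is preserved at $z$. At all other nodes, $u$ and $g$ are unchanged and $U$ can only fall.

*Part 2.* When a level-$j$ node is first backed up, it has $G(z)\le\theta_j$, and hence $U(z)\le W^-(z)+\gamma+\theta_j$. From then on, $G(z)$ can fall by at most $\theta_j$, and $U(z)$ by at most $2\theta_j$. Level $j$ has at most $SH/b_j$ nonterminal nodes. The total is therefore at most
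$$\sum_j\frac{SH}{4^jb}\cdot180\cdot3^j\sqrt{Hb}\le720\,\frac{SH^{3/2}}{\sqrt b}.$$

*Part 3.* By the update rule, $U_t(z_t)\le d_t+\hat r(s_t,a_t)+\beta_t+\hat P_{a_t}U_t(z_t)$. On the level of $z_t$, the backup changes $U$ only at $z_t$. Hence $\hat P_{a_t}U_t(z_t)\le\hat P_{a_t}U_{t+1}(z_t)+d_t$. Combining these with (4) gives the first inequality. The second follows in the same way from $G_t(z_t)\le d_t+2\beta_t+\hat P_{a_t}G_t(z_t)$.

*Part 4.* This follows from part 1, (2) and (3). ∎

In the next lemma, a run may also be *interrupted* at the start of a step, by any rule that depends on the past. Probabilities and expectations are conditional on the history before the run.

**Lemma 12** (Regret of a Run). *Consider a run from state $s_1$ that is interrupted with probability $q$. Let $Y_t\ge0$ and $Z_t\ge G_t$ be functions on nodes, determined by the tables $U_t,G_t$. Suppose that for a constant $\eta\ge0$ and all $t\le\tau+1$, both $F=Y_t$ and $F=Z_t$ satisfy*
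$$F(z)\le2x+\eta,\qquad F(z)\le F(z^+)+8e_{j+1}. \tag{7}$$
*Suppose also that for all $t\le\tau$ and some random $c_t\ge0$,*
$$Y_t(z_t)+\Delta(z_t,a_t)\le P_{a_t}Y_{t+1}(z_t)+c_t,\qquad Z_t(z_t)\le P_{a_t}Z_{t+1}(z_t)+c_t. \tag{8}$$
*Then*
$$V_H^*(s_1)-\mathbb E\sum_{t\le\tau}r(s_t,a_t)\le14X,\qquad\text{where }X=\mathbb E\sum_{t\le\tau}c_t+\sigma+\eta+2Hq.$$

*Proof.* Let $z_0'$ be the initial node and $z_t'$ the node reached by the transition of step $t$. Let $x_{\rm end}$ be the reading of $z'_\tau$. Write $j_t$ for the level of $z_t$ and $\xi_t$ for the coin of step $t$.

Let $E_j$ be the event that the run reaches level $j$, possibly passing through it during a climb. Set
$$\rho_j=\Pr(E_j),\qquad\Xi=\sum_{j=1}^J\rho_je_j.$$
Levels never decrease within a run, so each is entered at most once.

*Step 1: the final reading.* Define $M_j=\sum_{t\le\tau}\mathbb 1\{j_t=j\}(1-b_j\xi_t)$. This is a sum of martingale differences that vanishes outside $E_j$, and $\mathbb EM_j^2\le\rho_jH(b_j-1)$. By the Cauchy–Schwarz inequality,
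$$\mathbb E(M_j)_+=\tfrac12\mathbb E|M_j|\le\tfrac12\sqrt{\rho_j\,\mathbb EM_j^2}\le\tfrac12\rho_j\sqrt{H(b_j-1)}.$$
Climbing can only lower the reading, so $x_{\rm end}\le H-\tau+\sum_jM_j$. An uninterrupted run has $x_{\rm end}=0$ or $\tau=H$. Therefore
$$\mathbb E\,x_{\rm end}\le\tfrac12(\sigma+\Xi)+Hq. \tag{9}$$

*Step 2: the cost of climbing.* Fix $j\ge1$. On $E_j$, let $t_0$ be the step at which level $j$ is entered. The run climbs from a node with $Z_{t_0}\ge G_{t_0}>\theta_{j-1}$. Starting from that node, apply (7) at every climb and (8) at every step. On $E_j$, this gives
$$\theta_{j-1}\le\sum_{t=t_0}^\tau c_t+\sum_{t=t_0}^\tau\big[P_{a_t}Z_{t+1}(z_t)-Z_{t+1}(z_t')\big]+8\sum_{i\ge j}e_i\mathbb 1\{E_i\}+2x_{\rm end}+\eta .$$
Both $Z_{t+1}$ and the event $\{t_0\le t\le\tau\}$ are determined before the transition of step $t$. The second sum, taken as zero outside $E_j$, thus has mean zero. All other terms are nonnegative. Taking expectations and using (9),
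$$\theta_{j-1}\rho_j\le X+9\Xi.$$
Multiply by $e_j/\theta_{j-1}$ and sum over $j$. Since
$$\sum_{j\ge1}\frac{e_j}{\theta_{j-1}}\le\frac1{60}\sum_{j\ge1}\frac{2^j}{3^{j-1}}=\frac1{10},$$
we obtain $10\,\Xi\le X+9\Xi$. That is, $\Xi\le X$.

*Step 3: the return.* Telescope $Y$ in the same way, starting from $z_0'$. Since $Y_1\ge0$,
$$\mathbb E\sum_{t\le\tau}\Delta(z_t,a_t)\le X+9\Xi\le10X.$$
Next, telescope the identity $W(z_t)=r(s_t,a_t)+\Delta(z_t,a_t)+P_{a_t}W(z_t)$, using Lemma 3 at the climbs and at the last node:
$$W(z_0')\le\mathbb E\sum_{t\le\tau}r(s_t,a_t)+10X+\tfrac32\Xi+\mathbb E\,x_{\rm end}.$$
Finally, (1) and Lemma 3 give $V_H^*(s_1)\le W(z_0')+\frac\sigma2+(b-1)\le W(z_0')+\frac32\sigma$. Together with (9), the quantity to be bounded is at most $10X+2\Xi+2\sigma+Hq\le14X$. ∎

## B Proofs of the Planning Bounds

**Proof of Proposition 2.** Take a complete binary tree with $\ell=2^D$ leaves, rooted at the initial state. The two actions at an internal state lead to its children. Give each leaf a twin, so that $S=3\ell-1$. From a leaf or its twin, one action leads to the leaf and the other to the twin. All rewards are zero.

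Each member of the family modifies one *special* leaf, making it absorbing with reward $1/2$. Let $n=H-D\ge H/2$. An episode that misses the special leaf loses $n/2\ge H/4$.

*Part 1.* Backups in any order preserve $\bar V\ge V^*$, and preserve the property that each entry is at least its own backup. In particular, entries never increase.

After $i$ episodes through an ordinary leaf, this leaf and its twin both satisfy $\bar V_h\ge h-i$ for all $h$. To see this by induction, note that an episode changes at most one of their two entries with index $h-1$. In the next such episode, a backup at index $h$ therefore returns at least $h-1-i$, in either order of updates.

Now suppose that at least $H=n+D$ of the first $K$ episodes reach the special leaf. After $i$ of them, its entries with $h\le\min\{i,n\}$ are exact. So after $n$ of them, it has $\bar V_n=n/2$.

After $n+i$ of them, its ancestor at height $i$ has $\bar V_{n+i}=n/2$. Indeed, by induction, the greedy action at that ancestor chose a child of value $n/2$, so the backup returns $n/2$.

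Hence the root eventually has value $n/2$. Since each entry is at least its backup, every leaf then has $\bar V_n\le n/2$. Each ordinary leaf must therefore have been reached at least $n/2$ times.

Whether or not the supposition holds, at least $\min\{K-H,(\ell-1)n/2\}$ episodes miss the special leaf. The claim follows from $\ell-1\ge S/5$.

*Part 2.* Choose the special leaf uniformly at random. Until it is visited, a local planner observes exactly what it would in the unmodified MDP. Each episode reaches one leaf, so the special leaf is found within $k$ episodes with probability at most $k/\ell$. Every episode $k\le\ell/2$ thus has expected regret at least $H/8$, and $\ell/2\ge S/6$. ∎

**Proof of Lemmas 4 and 5.** Take $W^\pm=W$ and $\gamma=0$. Condition (3) holds by Lemma 3, and (4) and (5) hold with equality. Lemma 4 is then contained in parts 1 and 2 of Lemma 11. By parts 3 and 4, Lemma 12 applies with $Y_t=U_t-W$, $Z_t=G_t$, $c_t=2d_t$ and $\eta=q=0$. Rewards collected after the run are nonnegative, so Lemma 5 follows. ∎

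**Proof of Theorem 6.** Let $\zeta_k$ be the sum of $d_t$ in episode $k$. In phase $i$ we have $b\ge H/4^i$, so Lemma 4 bounds the sum of $\zeta_k$ over the phase by $720\cdot2^iSH$. Also $\sigma\le H/2^i$, and $\sigma=0$ in the last phase. The sum of $\sigma$ over the episodes of phase $i$ is thus at most $2^iSH$.

Let episode $K$ lie in phase $i$. Summing Lemma 5 over episodes gives $\mathbb E[\mathrm{Regret}(K)]\le C2^iSH$.

For the high-probability bound, apply Theorem 1 once for each $i$, to the episodes of phases $0,\dots,i$. Use $B=1440\cdot2^iSH$ and failure probability $\delta/(I+1)$. Since $I+1\le H$, with probability at least $1-\delta$ we have $\mathrm{Regret}(K)\le C2^iSH\ln(3H/\delta)$ for every $i$ and every $K$ in phase $i$.

It remains to compare $2^iSH$ with $\Gamma(K)$. We always have $2^i\le2\sqrt H$. If $i\ge1$, then $K>4^{i-1}S$, so $2^iSH\le2H\sqrt{SK}$. If $i=0$, we also use the trivial bound $\mathrm{Regret}(K)\le HK$ and the inequality $\min\{HK,SH\}\le\Gamma(K)$. ∎

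**Proof of Corollary 7.** The first claim follows from Theorem 6 and $\epsilon N_\epsilon\le\sup_K\mathrm{Regret}(K)$.

For the second, the choice of $b$ gives $14\sigma\le\epsilon/2$. By Lemma 5, every episode counted in $N_\epsilon$ has $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]>\epsilon/56$. By Lemma 4,
$$\sum_k\zeta_k\le720\,S\min\{H^{3/2},\,28H^2/\epsilon\}.$$
Theorem 1 completes the proof. ∎

**Proof of Corollary 8.** Use $b=1$. For episode $k$, perform $m$ consecutive runs from $s_1^k$, all sharing the same tables. Interrupt a run when it starts a step at a state not visited in an earlier real episode. One run, chosen uniformly in advance, is executed in the environment and completed with arbitrary actions. The others are simulated. This planner is local.

Given $\mathcal F_{k-1}$, the joint law of the $m$ runs does not depend on which one is real. The expected regret of the episode is therefore at most the average of the bounds from Lemma 12, with $Y_t,Z_t,c_t$ as in the proof of Lemma 5. This average is
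$$\frac{28}m\,\mathbb E[\text{sum of }d_t\text{ over the }m\text{ runs}]+28H\Pr(\text{the real run is interrupted}).$$
Part 2 of Lemma 11 bounds the total update over all runs by $720\,SH^{3/2}$. An interrupted real run visits a new state, which can happen at most $S$ times. Summing over $k$ gives the claim. ∎

## C Proofs of Section 4

Write $\mathrm{Var}_aF(z)=P_a(F^2)(z)-(P_aF(z))^2$. For a fixed nonterminal node $z=(s,j,x)$, let
$$\bar F(s')=\big(1-\tfrac1{b_j}\big)F(s',j,x)+\tfrac1{b_j}F(s',j,x-b_j).$$
Under $p(\cdot\mid s,a)$, this function has mean $P_aF(z)$ and variance at most $\mathrm{Var}_aF(z)$.

Define
$$\varphi(w)=\lambda w(3H-w),\qquad W^\pm=W\pm\varphi(W),\qquad\gamma=4\lambda H^2=\tfrac49\alpha H.$$
On $[0,H]$, we have $0\le\varphi\le\gamma/2$ and $\lambda\le\varphi'\le\frac13$. So the maps $w\mapsto w\pm\varphi(w)$ are increasing, are $\frac43$-Lipschitz, and vanish at zero. With Lemma 3, this gives (3). Moreover, $\gamma\le\alpha H\le e_0\le\theta_0$.

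### C.1 Failure Events

We use Bernstein's inequality in the following form. Suppose $n$ i.i.d. variables have variance $v$ and lie in an interval of length $L$. Then their average is within $\sqrt{2v\iota/n}+L\iota/n$ of their mean with probability at least $1-2e^{-\iota}$.

Draw in advance an i.i.d. sequence of samples for each pair $(s,a)$. For the estimates built from its first $n$ samples, $1\le n\le T$, consider the inequalities
$$|\hat r-r|(s,a)\le\sqrt{2r(s,a)\iota/n}+\iota/n, \tag{10}$$
$$|\hat p-p|(s'\mid s,a)\le\sqrt{2p(s'\mid s,a)\iota/n}+\iota/n, \tag{11}$$
$$|(\hat P_a-P_a)W^\pm(z)|\le\tfrac43\sqrt{2\,\mathrm{Var}_aW(z)\,\iota/n}+\tfrac43H\iota/n, \tag{12}$$
for all $s'$ and all nonterminal nodes $z$ with state $s$.

For each $(s,a,n)$, there are at most $1+S+\frac83H\le5SH$ inequalities. By a union bound, a failure occurs with probability at most $10S^2AHTe^{-\iota}=\delta/2$.

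In the rest of the appendix, we consider steps before any failure, and $n$ stands for $\max\{n(s,a),1\}$.

### C.2 Approximate Optimism and Proof of Lemma 9

We first verify (4) and (5). Apply the AM–GM inequality to (10) and (12), and use $\lambda H\le1/9$. This gives
$$|\hat r-r|+|(\hat P_a-P_a)W^\pm|\le\lambda(r+\mathrm{Var}_aW)+\frac\iota{\lambda n}\Big(\frac12+\frac19+\frac89+\frac4{27}\Big)\le\lambda(r+\mathrm{Var}_aW)+\beta. \tag{13}$$
The outer inequality also holds for an unvisited pair, where $\beta\ge18H$.

Let $Q=r+P_aW(z)=W(z)-\Delta(z,a)\in[0,H]$. Since $\varphi$ is quadratic and $\varphi'\ge\lambda$,
$$P_a\varphi(W)+\lambda(r+\mathrm{Var}_aW)=\varphi(P_aW)+\lambda r\le\varphi(Q).$$
Combining this with (13),
$$\hat r+\hat P_aW^+\le Q+\varphi(Q)+\beta,\qquad\hat r+\beta+\hat P_aW^-\ge Q-\varphi(Q).$$
The first inequality gives (4), because $\varphi(Q)\le\varphi(W(z))$. The second, at an action with $\Delta(z,a)=0$, gives (5). Lemma 11 therefore applies to all backups before a failure.

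Next, we pass from $\hat P$ to $P$. Let $F$ be any function on nodes with values in $[0,2H]$, possibly dependent on the data. For a visited pair, $\hat p$ is supported within the support of $p$. By (11) and the Cauchy–Schwarz inequality over this support,
$$(\hat P_a-P_a)F=\sum_{s'}(\hat p-p)(s'\mid s,a)\big(\bar F(s')-P_aF\big)\le\sqrt{\frac{2\mathcal N\iota\,\mathrm{Var}_aF}n}+\frac{2H\mathcal N\iota}n.$$
By the AM–GM inequality,
$$(\hat P_a-P_a)F\le\frac{\mathrm{Var}_aF}{8H}+\frac{6H\mathcal N\iota}n. \tag{14}$$
For an unvisited pair, (14) is trivial.

Let $\psi(y)=y+y^2/(4H)$ on $[0,2H]$, extended with slope 2 beyond $2H$. Then $1\le\psi'\le2$, and
$$P_a\psi(F)=\psi(P_aF)+\mathrm{Var}_aF/(4H).$$
So (14) implies
$$\psi(\hat P_aF)\le P_a\psi(F)+12H\mathcal N\iota/n. \tag{15}$$

Set $Y_t=\psi(y_t)$ and $Z_t=\psi(G_t)\ge G_t$. By part 4 of Lemma 11, $y_t$ and $G_t$ take values in $[0,2H]$, and (7) holds with $\eta=2\gamma$. By part 3 of that lemma and (15),
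$$\begin{aligned}Y_t(z_t)+\Delta(z_t,a_t)&\le\psi\big(y_t(z_t)+\Delta(z_t,a_t)\big)\\&\le\psi\big(\hat P_{a_t}y_{t+1}(z_t)\big)+4d_t+4\beta_t\\&\le P_{a_t}Y_{t+1}(z_t)+c_t,\end{aligned}$$
where $c_t=4d_t+4\beta_t+12H\mathcal N\iota/n_t$. The same computation applies to $Z_t$, so (8) holds.

Apply Lemma 12, interrupting the run upon a failure. Then $q\le\mathbb E[I_k\mid\mathcal F_{k-1}]$ and $\sigma+\eta\le2\alpha H$. Rewards collected after the run ends or is cut off are nonnegative, and Lemma 9 follows. ∎

### C.3 Proof of Theorem 10

Let $\zeta_k=\sum_{t\le\tau}c_t+2HI_k$ for episodes that start before a failure, and $\zeta_k=0$ for later ones. The counts are updated after every step, so the sum of $1/n_t$ over all runs is at most $SA(2+\ln T)$. By part 2 of Lemma 11 and $b\ge\alpha^2H$, we have almost surely
$$\sum_k\zeta_k\le B:=\frac{2880\,SH}\alpha+\Big(\frac{72H}\alpha+12H\mathcal N\Big)\iota\,SA(2+\ln T)+2H.$$

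With probability at least $1-\delta$, no failure occurs and the bound of Theorem 1 holds with parameter $\delta/2$. On this event, Lemma 9 gives
$$\mathrm{Regret}(K)\le126\,B\ln(6/\delta)+28\alpha HK.$$
Finally, $\alpha HK\le H\sqrt{SAK}$ and $SAH/\alpha\le SAH+H\sqrt{SAK}$. Since $H\sqrt{SAK}=\sqrt{HSAT}$, the theorem follows. ∎
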